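# Reproducible Epsilon Best Arm Identification in Spectral Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

When any $\varepsilon$-best arm is an acceptable answer, two independent runs of one strategy may return different arms. We ask how often they can be made to agree if the means are smooth on a graph. The best worst-case probability is $1/\ell$ for an integer $\ell$, which equals the number $K$ of arms in the absence of structure. We show that $\ell<K$ exactly when the smoothness bound is below $\varepsilon^2$ times the maximum cut. On every graph, $\ell$ lies between $d$ and $Cd\log(eK/d)$, where $d$ is an explicit packing index of the effective resistance. The logarithm disappears on graphs of bounded treewidth, on expanders and on grids, where $\ell$ can stay bounded as $K$ grows. Finally, as the risk tends to zero, a single strategy attains both the agreement $1/\ell$ and the characteristic time of every problem.

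## 1 Introduction

A Gaussian *bandit problem* is a vector $\mu\in\mathbb R^K$, and playing arm $a\in[K]$ produces a sample from $\mathcal N(\mu_a,1)$. The *gap* of $a$ is $g_a(\mu)=\max_b\mu_b-\mu_a$. For $\varepsilon>0$, the *$\varepsilon$-best arms* form the set $\mathcal A^*_\varepsilon(\mu)=\{a:g_a(\mu)<\varepsilon\}$. In *spectral bandits* [Valko *et al.*, 2014], the arms are the vertices of a known connected graph $G$ with weights $w_{a,b}$ and Laplacian $\mathcal L$. For a known $0<R<\infty$, the problem belongs to

$$\mathcal M_R\triangleq\{\mu:\mathcal E(\mu)\le R\},\qquad \mathcal E(\mu)\triangleq\mu^{\mathsf T}\mathcal L\mu=\sum_{\{a,b\}}w_{a,b}(\mu_a-\mu_b)^2 .$$

A *strategy* plays arms sequentially, possibly at random, stops at a time $\tau$ and returns an arm. We require $\tau<\infty$ almost surely on every problem in $\mathcal M_R$. The strategy is *$\delta$-correct* if, on each of them, its answer is $\varepsilon$-best with probability at least $1-\delta$.

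The number of samples needed for this task, called $\varepsilon$-BAI, is known for small $\delta$. Building on [Garivier and Kaufmann, 2016] and [Degenne and Koolen, 2019], [Kocák and Garivier, 2021] expressed it through a characteristic time $T^*_{R,\varepsilon}(\mu)$. Bounds involving effective resistance were given by [Thaker *et al.*, 2022].

Kocák and Garivier introduce the tolerance $\varepsilon$ because a large graph has many nearly optimal arms. For the same reason, two laboratories running their strategy need not report the same arm. If $G$ is vertex-transitive and $\mu=0$, a strategy that treats symmetric arms alike agrees with its own rerun with probability only $1/K$. *Can the graph make the answer reproducible, and how many samples does this cost?*

Agreement between fully independent runs is known as *global stability* [Bun *et al.*, 2020]. For classification, [Chase *et al.*, 2023] showed that it is equivalent to *list replicability*, which asks that the output lie in a short list with high probability (see also [Dixon *et al.*, 2023]). Without structure, lists must grow linearly with the number of actions, both in bandits [Chen *et al.*, 2025] and in reinforcement learning [Zhang *et al.*, 2025]. A Euclidean norm constraint does not in general remove the dependence on dimension: large-margin halfspaces in $\mathbb R^D$ need lists of size at least $D/2+1$ [Blondal *et al.*, 2025]. A separate line of work lets the runs share their random seed [Impagliazzo *et al.*, 2022; Deb and Banerjee, 2026]. We know of no earlier result on either notion under a spectral constraint.

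Section 2 identifies the optimal agreement as $1/\ell$, for a topological quantity $\ell$. Section 3 finds the exact value of $R$ below which the graph helps. Section 4 contains our main result, which determines $\ell$ up to a logarithm on every graph and up to a constant on the usual families. Section 5 shows that optimal agreement is compatible with asymptotically optimal sample complexity.

## 2 The Reproducibility of $\varepsilon$-BAI for Graph Bandits

### 2.1 Characteristic Time and List Number

Let $\Delta_K$ be the simplex of distributions on $[K]$, with vertices $e_a$, and let $\|x\|_\omega^2=\sum_a\omega_ax_a^2$. Arm $i$ is a wrong answer on $\mathcal M^i\triangleq\{\lambda\in\mathcal M_R:g_i(\lambda)\ge\varepsilon\}$. The characteristic time of $\mu\in\mathcal M_R$ can be written as

$$T^*_{R,\varepsilon}(\mu)=\frac{2}{\max_iV_i(\mu)^2},\qquad V_i(\mu)\triangleq\max_{\omega\in\Delta_K}\inf_{\lambda\in\mathcal M^i}\|\mu-\lambda\|_\omega .$$

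We call a maximizing $i$ an *easiest answer*. Every family of $\delta$-correct strategies satisfies $\liminf_{\delta\to0}\mathbb E_\mu[\tau_\delta]/\log(1/\delta)\ge T^*_{R,\varepsilon}(\mu)$ [Degenne and Koolen, 2019; Kocák and Garivier, 2021].

**Remark.** *We use a strict inequality in $\mathcal A^*_\varepsilon$ so that the closed alternative sets of [Kocák and Garivier, 2021] are exactly the sets where an answer is wrong. An answer that is correct with a weak inequality is correct in our sense at any larger tolerance.*

**Definition 1.** Let $P_a(\mu)$ be the probability that a strategy returns $a$. Its **agreement** is the probability that two independent runs return the same $\varepsilon$-best arm:

$$\alpha(\mu)\triangleq\sum_{a\in\mathcal A^*_\varepsilon(\mu)}P_a(\mu)^2 .$$

**Definition 2.** A **selector** is a continuous map $p:\mathcal M_R\to\Delta_K$ such that $p(\mu)$ is supported on $\mathcal A^*_\varepsilon(\mu)$. Its *size* is the largest cardinality of these supports. The **list number** $\ell$ is the smallest size of a selector.

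The selector $p_a\propto(\varepsilon-g_a)_+$ shows that $\ell\le K$.

**Theorem 1.** *(i) Every strategy has a problem $\mu\in\mathcal M_R$ with $\alpha(\mu)\le1/\ell$, however many samples it uses.*

*(ii) There is a family of $\delta$-correct strategies such that*

$$\lim_{\delta\to0}\ \inf_{\mu\in\mathcal M_R}\alpha_\delta(\mu)=\frac1\ell\qquad\text{and}\qquad\lim_{\delta\to0}\frac{\mathbb E_\mu[\tau_\delta]}{\log(1/\delta)}=T^*_{R,\varepsilon}(\mu)\quad\text{for all }\mu\in\mathcal M_R .$$

We prove part (i) next and part (ii) in Section 5.

### 2.2 Topological Point of View

This subsection adapts the topological approach of [Chase *et al.*, 2023; Chase *et al.*, 2024; Dixon *et al.*, 2023]. Adding a constant to $\mu$ changes neither its gaps nor its smoothness. It is therefore enough to define a selector on $\mathcal M_R^0\triangleq\{\mu\in\mathcal M_R:\sum_a\mu_a=0\}$, which is compact because $G$ is connected.

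*Proof of Theorem 1(i).* The law of the first $t$ rounds is continuous in $\mu$ for total variation. Hence $P_a$, the increasing limit of the probabilities of returning $a$ by time $t$, is lower semicontinuous. Since $\sum_aP_a=1$, each $P_a$ is continuous.

Suppose that every problem had an $\varepsilon$-best arm with $P_a>1/\ell$. Then $p_a\propto(P_a-1/\ell)_+(\varepsilon-g_a)_+$ would be a selector of size less than $\ell$. So on some problem all $\varepsilon$-best arms have $P_a\le1/\ell$, and there $\alpha\le1/\ell$. □

The next two lemmas bound $\ell$ from below and from above.

**Lemma 2.** *Let $S_1,\dots,S_k$ be disjoint sets of arms. Suppose that $t\mapsto\mu^t\in\mathcal M_R$ is continuous on $\{t\in[0,1]^k:\max_jt_j=1\}$, and that $\mathcal A^*_\varepsilon(\mu^t)\subseteq\bigcup_{j:t_j>0}S_j$. Then $\ell\ge k$.*

*Proof.* For a selector $p$ and $x\in\Delta_k$, put $\Phi_j(x)=\sum_{a\in S_j}p_a(\mu^{x/\|x\|_\infty})$. The continuous map $\Phi$ sends each face of $\Delta_k$ into itself. So the face indexed by $J$ is covered by the closed sets $\{\Phi_j=\max_l\Phi_l\}$ with $j\in J$. By the KKM lemma [Knaster *et al.*, 1929], $k$ closed sets with this covering property have a common point. At that point $p$ gives mass $1/k$ to every $S_j$. □

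**Lemma 3.** *Let $v:\mathcal M^0_R\to\mathbb R^K$ be continuous. If every $v(\mu)$ has at most $k$ maximal coordinates, all of them in $\mathcal A^*_\varepsilon(\mu)$, then $\ell\le k$.*

*Proof.* Put $p_a(\mu)\propto(\eta-g_a(v(\mu)))_+$. Suppose that this fails to be a selector of size at most $k$ along a sequence $\eta_n\to0$, at problems $\mu^n$. Pass to a subsequence on which $\mu^n\to\mu$ and the support is a fixed set $J$. All arms of $J$ maximize $v(\mu)$. Either $|J|>k$ or $\max_{a\in J}g_a(\mu)\ge\varepsilon$, which is a contradiction. □

## 3 Reproducibility With Weak Structure

We first determine when the graph is of no help. Let $\mathrm{MaxCut}(G)=\max_S\mathcal E(\mathbf 1_S)$ be the largest weight of a cut.

**Theorem 4.** *We have $\ell=K$ if and only if $R\ge\varepsilon^2\,\mathrm{MaxCut}(G)$.*

*Proof.* If the inequality holds, the convex set $\mathcal M_R$ contains all vertices of $[0,\varepsilon]^K$, and hence the whole cube. Apply Lemma 2 with $\mu^t=\varepsilon t$ and $S_j=\{j\}$.

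Otherwise, there are $0<\varepsilon'<\varepsilon$ and a set $S$ such that $\theta=\varepsilon'\mathbf 1_S\notin\mathcal M_R$. Every maximal coordinate of $v(\mu)=\mu-\theta$ has $g_a(\mu)\le\varepsilon'$. All $K$ coordinates tie only if $\mu-\theta$ is constant, which is impossible for $\mu\in\mathcal M_R$. Lemma 3 gives $\ell\le K-1$. □

In particular, no strategy for the unconstrained problem guarantees agreement above $1/K$. Also, computing $\ell$ exactly is NP-hard, because computing a maximum cut is [Karp, 1972]. We therefore look for its order of magnitude.

## 4 Reproducibility with Structure

The *effective resistance* between arms $a$ and $b$ is

$$r(a,b)\triangleq(e_a-e_b)^{\mathsf T}\mathcal L^+(e_a-e_b)=\max_{u\text{ nonconstant}}\frac{(u_a-u_b)^2}{\mathcal E(u)},\tag{1}$$

where $\mathcal L^+$ is the pseudoinverse of $\mathcal L$.

**Definition 3.** Let $r_k$ be the largest number such that some $k$ distinct arms have pairwise resistances at least $r_k$, with $r_1=\infty$. The **resistance index** is

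$$d\triangleq\max\{k\in[K]:4\varepsilon^2(k-1)\le R\,r_k\}.$$

Let $\mathrm{tw}(G)$ be the treewidth of $G$, and let $\deg_a=\sum_bw_{a,b}$. Let $\sigma$ be the spectral gap of the normalized Laplacian, so that

$$\mathcal E(\mu)\ge\sigma\min_c\sum_a\deg_a(\mu_a-c)^2\qquad\text{for all }\mu.\tag{2}$$

**Theorem 5.** *There is a universal constant $C$ such that, for every connected weighted graph and all $R,\varepsilon>0$,*

$$d\ \le\ \ell\ \le\ d\cdot\min\Big\{C\log\frac{eK}{d},\ \ 3\,(\mathrm{tw}(G)+1),\ \ 2+\frac{32}{\sigma}\Big\}.$$

*Moreover, $\ell\le C_Dd$ on the grid $[2^J]^D$ with unit weights, where $C_D$ depends only on $D$.*

For example, $d\le\ell\le6d$ on every weighted tree. The proof has four steps:

- Building $d$ bumps whose heights can vary independently within $\mathcal M_R$.
- Approximating $\mathcal M_R$ by a subspace of small dimension.
- Selecting a few arms from each peak of $\mu$ along a tree.
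- Counting the peaks.

The upper bounds are trivial if $d=K$. When proving them we assume $d<K$, and then

$$R\,r_{d+1}<4\varepsilon^2d.\tag{3}$$

### 4.1 Lower Bound

We use two classical facts.

*Kron reduction* [Dörfler and Bullo, 2013]. Fix values on a set $S$ of arms and extend them so as to minimize $\mathcal E$. This harmonic extension is linear in the given values. Its smoothness is the Laplacian form of a connected weighted graph on $S$, in which the effective resistances are the same as in $G$.

*Foster's theorem* [Foster, 1949]. On a connected weighted graph with $k$ vertices, $\sum_{\{a,b\}}w_{a,b}\,r(a,b)=k-1$.

**Lemma 6.** *We have $\ell\ge d$.*

*Proof.* Assume $d\ge2$, and take $S=\{s_1,\dots,s_d\}$ with pairwise resistances at least $r_d$. Let $h^j$ be the harmonic extension of the function on $S$ equal to $1$ at $s_j$ and $0$ elsewhere. Then $\mathcal E(h^j)$ is the weighted degree of $s_j$ in the reduced graph. Foster's theorem on that graph gives

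$$\sum_j\mathcal E(h^j)\le\frac{2(d-1)}{r_d}.$$

For $t\in[0,1]^d$ with $\max_jt_j=1$, define

$$F_t(y)=\sum_jt_j\Big(y_j-\max_{l\ne j}y_l\Big)_+,\qquad\mu^t_a=\varepsilon F_t(h^1_a,\dots,h^d_a).$$

At most one term of $F_t$ is nonzero. The function is continuous and piecewise linear, with gradients $t_j(e_j-e_l)$, so it is $\sqrt2$-Lipschitz. Applying this on each edge gives

$$\mathcal E(\mu^t)\le2\varepsilon^2\sum_j\mathcal E(h^j)\le\frac{4\varepsilon^2(d-1)}{r_d}\le R.$$

Since $\mu^t_{s_j}=\varepsilon t_j$, the largest mean is at least $\varepsilon$, and every $\varepsilon$-best arm has a positive mean. Such an arm lies in $S_j=\{a:h_a^j>\max_{l\ne j}h_a^l\}$ for some $j$ with $t_j>0$. These sets are disjoint, so Lemma 2 applies. □

### 4.2 Selector - General Graphs

We use the Kolmogorov-width form of an inequality of [Carl and Pajor, 1988], which is the dual of their bound on Gelfand numbers of operators from $\ell_1^K$ to a Hilbert space. Let $x_1,\dots,x_K$ be Euclidean vectors of norm at most $\rho$, and let $1\le n\le K$. Then some subspace $W\subseteq\mathbb R^K$ of dimension less than $n$ satisfies

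$$\sup_{\|z\|_2\le1}\ \min_{u\in W}\ \max_a|\langle x_a,z\rangle-u_a|\le C_0\,\rho\sqrt{\frac{\log(1+K/n)}{n}},\tag{4}$$

where $C_0\ge1$ is universal.

**Lemma 7.** *We have $\ell\le Cd\log(eK/d)$.*

*Proof.* Take a maximal set $S$ of arms with pairwise resistances greater than $r_{d+1}$. Then $|S|\le d$, and each arm $a$ has some $s(a)\in S$ with $r(a,s(a))\le r_{d+1}$. Put

$$x_a=\sqrt R\,(\mathcal L^+)^{1/2}(e_a-e_{s(a)}),\qquad z=\mathcal L^{1/2}\mu/\sqrt R .$$

Then $\mu_a=\mu_{s(a)}+\langle x_a,z\rangle$. We have $\|z\|_2\le1$ on $\mathcal M_R$, and $\|x_a\|_2\le2\varepsilon\sqrt d$ by (3).

Let $n=\lceil256\,C_0^2\,d\log(eK/d)\rceil$. If $n>K$ there is nothing to prove. Otherwise, the right side of (4) is at most $\varepsilon/8$. Enlarge $W$ by all vectors whose coordinate $a$ depends only on $s(a)$. The resulting subspace $W'$ contains the constants, has dimension at most $n+d$, and is within $\varepsilon/8$ of every $\mu\in\mathcal M_R$ in the supremum norm.

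Cover $\mathcal M_R^0$ by finitely many open balls of radius $\varepsilon/8$ for this norm, centered in $\mathcal M_R^0$. Average the approximations of their centers by a partition of unity. This gives a continuous $u:\mathcal M^0_R\to W'$ with $\|u(\mu)-\mu\|_\infty\le\varepsilon/4$.

We finish by general position, a device also used by [Blondal *et al.*, 2025]. For almost every $\theta\in[0,\varepsilon/4]^K$, no vector of $W'$ coincides with $\theta$ on more than $\dim W'$ coordinates. Fix such a $\theta$. Since $W'$ contains the constants, $u(\mu)-\theta$ has at most $\dim W'$ maximal coordinates. Each of them has $g_a(\mu)\le3\varepsilon/4$. Lemma 3 gives $\ell\le n+d$. □

**Remark.** *This proof uses only Euclidean geometry, and at that level of generality the logarithm is necessary. Let the arms be a $\frac12$-net $(x_a)$ of the unit sphere in $\mathbb R^D$, with $K\le5^D$. Let $\mu_a=\langle x_a,z\rangle$ with $\|z\|_2\le1$, and let $\varepsilon=\frac12$. With $R=1$ and $r(a,b)=\|x_a-x_b\|_2^2$, we get $d\le5$. For unit $z$, any selector satisfies $\langle\sum_ap_ax_a,z\rangle>0$. The normalization of $\sum_ap_ax_a$ is thus homotopic to the identity of the sphere, and so is onto. Finitely many proper subspaces cannot cover the sphere, so the size is at least $D$. The bounds below must therefore use the graph itself.*

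### 4.3 Selector - Tree Decompositions

Let $H$ be any graph on the arms, not necessarily a subgraph of $G$. A *peak* of $\mu$ in $H$ is a connected component of $H[\mathcal A^*_\varepsilon(\mu)]$ that contains a best arm. Let $k(H)$ be the largest number of peaks of a problem in $\mathcal M_R$.

A peak may contain arbitrarily many tied arms. To choose among them, we move from each one toward the root of a tree, in such a way that all of them stop at the same place.

**Lemma 8.** *For every graph $H$ on the arms, $\ell\le(\mathrm{tw}(H)+1)\,k(H)$.*

*Proof.* Take a tree decomposition of $H$. This is a tree whose nodes $x$ carry bags $B_x$ of at most $\mathrm{tw}(H)+1$ arms, such that every edge of $H$ lies in a bag and the bags containing any given arm form a nonempty subtree. Subdivide each tree edge by a node carrying the intersection of its two bags. Adjacent bags are now nested. Put $k=k(H)$ and

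$$f_x(\mu)=\max_{a\in B_x}(\varepsilon-g_a(\mu))_+,$$

with $f_x=0$ for an empty bag.

The bags meeting a given peak form a subtree on which $f>0$. So the nodes with $f=\varepsilon$ lie in at most $k$ components of $\{f>0\}$. We claim that, for some $\eta\in(0,\varepsilon/2)$ and every $\mu\in\mathcal M_R$,

$$\text{the nodes with }f>\varepsilon-\eta\text{ lie in at most }k\text{ components of }\{f\ge\eta\}.\tag{5}$$

Otherwise, let $\eta\to0$ and take a convergent subsequence of counterexamples in $\mathcal M^0_R$. The limit has $k+1$ nodes with $f=\varepsilon$ and a zero of $f$ on the path between any two of them, which is impossible.

Root the tree. For a node $x$ whose path to the root is $x=x_0,x_1,\dots,x_m$, define

$$s(x)=\sum_{j=1}^m\min\{1,\ f_{x_1}/\eta,\ \dots,\ f_{x_j}/\eta\}.$$

Let $q_x$ be the distribution giving mass $(1-|s(x)-j|)_+$ to $x_j$. It is continuous in $\mu$ and has three properties.

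1. It is supported on one node or on two adjacent nodes.
2. If $f_x>0$, it charges only nodes with $f>0$. Indeed, $f_{x_j}=0$ forces $s(x)\le j-1$.
3. It is the same for all $x$ in a component of $\{f\ge\eta\}$. Indeed, $f_{x_1}\ge\eta$ gives $s(x)=1+s(x_1)$, so $q_x=q_{x_1}$.

Let $q$ be the mixture of the $q_x$ with weights proportional to $(f_x-\varepsilon+\eta)_+$. These weights are not all zero, since some bag contains a best arm. By (5), $q$ is supported on at most $k$ nodes or pairs of adjacent nodes.

Finally, spread the mass of each node $y$ over $B_y$ in proportion to $(\varepsilon-g_a)_+$. The result is continuous, because the mass of $y$ vanishes wherever $f_y=0$. It charges only $\varepsilon$-best arms. Since adjacent bags are nested, each pair contributes at most $\mathrm{tw}(H)+1$ arms. □

### 4.4 Ordering the Grid

On the grid we take for $H$ a space-filling path. Let $D\ge2$ and $q=2^D$, and number the arms along the Hilbert curve [Butz, 1971]. Consecutive arms are then neighbors. Moreover, each *$j$-block* $\{iq^j+1,\dots,(i+1)q^j\}$ is a dyadic cube of side $2^j$. In particular, consecutive $j$-blocks meet along a face.

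Let $\mathcal E_I$ be the contribution to $\mathcal E(\mu)$ of the edges with both ends in $I$. Put $\psi(n)=\log(2n)$ if $D=2$, and $\psi(n)=1$ if $D\ge3$. The symbol $\lesssim$ hides constants depending only on $D$.

**Lemma 9.** *For all arms $a<b$, we have $(\mu_a-\mu_b)^2\lesssim\psi(b-a)\,\mathcal E_{[a,b]}$.*

*Proof.* Write $\mu_Q$ for the average of $\mu$ on $Q$. For consecutive $j$-blocks $Q,Q'$, join each arm of $Q$ to its translate in $Q'$ by a segment of $2^j$ edges. Each edge is used at most $2^j$ times, so Cauchy–Schwarz gives

$$(\mu_Q-\mu_{Q'})^2\le2^{j(2-D)}\mathcal E_{Q\cup Q'}.$$

An interval $I$ of at most $3q^{j+1}$ arms contains at most $3q$ such blocks. Hence any two $j$-blocks in $I$ satisfy

$$|\mu_Q-\mu_{Q'}|\lesssim2^{j(1-D/2)}\sqrt{\mathcal E_I}.\tag{6}$$

By averaging, (6) also holds when $Q'$ is a $(j+1)$-block in $I$.

Let $m\ge0$ be the largest integer with $3q^m-3\le b-a$. For $j\le m$, let $Q_j$ be the first $j$-block starting at or after $a+q^j-1$. It ends by $a+3q^j-3$, and $Q_0=\{a\}$. For $j<m$, both $Q_j$ and $Q_{j+1}$ lie in

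$$I_j=[a+q^j-1,\ a+3q^{j+1}-3]\subseteq[a,b].$$

Since $q\ge4$, each arm belongs to at most two of the $I_j$. Summing (6) and applying Cauchy–Schwarz gives

$$(\mu_a-\mu_{Q_m})^2\lesssim\mathcal E_{[a,b]}\sum_{j\le m}2^{j(2-D)}\lesssim\psi(b-a)\,\mathcal E_{[a,b]}.$$

The same argument, run backward from $b$, ends at an $m$-block in $[a,b]$. Compare the two $m$-blocks by (6) with $I=[a,b]$. □

### 4.5 Proof of Theorem 5

Lemmas 6 and 7 give the lower bound and the logarithmic bound. The remaining bounds follow from Lemma 8 by counting peaks.

**Treewidth.** Take $H=G$. It suffices to show that a problem with $k\ge3$ peaks has $k<3d$.

Let $u^i$ equal $\varepsilon-g(\mu)$ on the $i$-th peak and zero elsewhere, and put $E_i=\mathcal E(u^i)>0$. No edge joins two components of $G[\mathcal A^*_\varepsilon(\mu)]$. The $u^i$ are therefore orthogonal for $\mathcal E$, and

$$\sum_iE_i\le\mathcal E\big((\varepsilon-g(\mu))_+\big)\le\mathcal E(\mu)\le R.$$

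Order the peaks so that $E_1\le\dots\le E_k$, which gives $E_j\le R/(k-j+1)$. Pick a best arm $a_i$ in each peak. For distinct $i,i'\le j$, testing (1) on $u^i/E_i-u^{i'}/E_{i'}$ yields

$$r(a_i,a_{i'})\ge\varepsilon^2\Big(\frac1{E_i}+\frac1{E_{i'}}\Big)\ge\frac{2\varepsilon^2(k-j+1)}R .$$

For $j=\lfloor k/3\rfloor+1$, this implies $Rr_j\ge4\varepsilon^2(j-1)$. Hence $d\ge j>k/3$.

**Spectral gap.** Number the arms by increasing degree, and let $H$ be any path through all of them. Consider a problem with $k>d$ peaks. It has at least $k$ best arms, and at least $k-1$ arms with gap $\varepsilon$ or more. For any $c$, all means in one of these two groups are at distance at least $\varepsilon/2$ from $c$. By (2),

$$R\ge\frac{\sigma\varepsilon^2}4\sum_{a\le k-1}\deg_a\ge\frac{\sigma\varepsilon^2}4(k-d)\deg_d .$$

Testing (1) on $e_a$ gives $r(a,b)\ge1/\deg_a$. The first $d+1$ arms thus show that $r_{d+1}\ge1/\deg_d$, and (3) gives $R<4\varepsilon^2d\deg_d$. Hence $k<d+16d/\sigma$. Since $\mathrm{tw}(H)=1$, we obtain $\ell\le(2+32/\sigma)d$.

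**Grids.** For $D=1$ the grid is a tree. For $D\ge2$, let $H$ be the Hilbert path, and consider a problem with $k$ peaks. There are $k-1$ disjoint intervals $[a,b]$ with $\mu_a-\mu_b\ge\varepsilon$, each running from a best arm to the next arm that is not $\varepsilon$-best. Fewer than $d$ of them have $b-a\ge K/d$. Applying Lemma 9 to the others gives

$$(k-d)\,\varepsilon^2\lesssim\psi(K/d)\,R .$$

By (3), it remains to show that $\psi(K/d)\lesssim r_{d+1}$. For $D\ge3$, this follows from $r(a,b)\ge1/(2D)$. For $D=2$, choose $d+1$ arms at pairwise supremum distance at least $s$, where $s$ is a positive integer with $\sqrt{K/d}\lesssim s$. For such an arm $a$, the function $x\mapsto\log(1+\min\{s,\|x-a\|_\infty\})$ has smoothness $\lesssim\sum_{i\le s}1/i$. Testing (1) on it gives $\log(1+s)\lesssim r_{d+1}$. □

## 5 Algorithm

We now prove Theorem 1(ii). If some $\mathcal M^i$ is empty, then $\ell=1$ and $T^*_{R,\varepsilon}=0$, and we return $i$ without sampling. Assume from now on that no $\mathcal M^i$ is empty. Then $\ell\ge2$, because a selector of size one is constant on the connected set $\mathcal M_R$.

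### 5.1 Selection Rule

To attain the characteristic time we want to return an easiest answer. However, all $K$ answers can be equally easy, while only $\ell$ may be used. We reconcile these requirements with a continuous version of the "first easiest answer" rule of [Degenne and Koolen, 2019].

**Lemma 10.** *There are $\eta>0$ and uniformly continuous selectors $(p^n)_{n\ge n_0}$ of size at most $\ell$ such that:*

*(a) $g_a(\mu)\le\varepsilon-4\eta$ whenever $p^n_a(\mu)>0$;*

*(b) every $\mu\in\mathcal M_R$ has an easiest answer $i$ with $p^n(\mu)=e_i$ for all large $n$.*

*Proof.* Each $V_i$ is $1$-Lipschitz for $\|\cdot\|_\infty$, is invariant under adding constants, and vanishes on $\mathcal M^i$. Gaps are $2$-Lipschitz, so taking $\omega$ uniform gives

$$V_i(\mu)\ge\frac{\varepsilon-g_i(\mu)}{2\sqrt K}.\tag{7}$$

In particular, $\max_iV_i\ge c\triangleq\varepsilon/(2\sqrt K)$.

Take a selector $p^\circ$ of size $\ell$ that is invariant under adding constants, and put $p_a\propto(p^\circ_a-\frac1{2K})_+$. The subsets of $\mathcal M^0_R$ where $p^\circ_a\ge\frac1{2K}$ or $V_a\ge c/2$ are compact, and $g_a<\varepsilon$ on them. Choose $\eta>0$ such that $g_a\le\varepsilon-4\eta$ on these sets, for every $a$.

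Let $\chi(t)=\min\{1,t_+\}$. For $x\in\mathbb R^K$, define

$$h_n(x)=\sum_i\chi\big(1-ng_i(x)\big)\prod_{j<i}\chi\big(ng_j(x)-1\big).$$

Term $i$ is nonzero exactly when $g_i(x)<1/n$ and $g_j(x)>1/n$ for all $j<i$. So at most one term is nonzero, and its index $i_n(x)$ is locally constant on $\{h_n>0\}$. For fixed $x$ and large $n$, we have $h_n(x)=1$ and $i_n(x)$ is the first maximal coordinate of $x$.

Write $V=(V_1,\dots,V_K)$ and $s=h_n(p(\mu))\,h_n(V(\mu))$. When $s>0$, put $a=i_n(p(\mu))$ and $i=i_n(V(\mu))$. Define

$$p^n(\mu)=\begin{cases}(1-2s)\,p(\mu)+2s\,e_a&\text{if }s\le1/2,\\ (2-2s)\,e_a+(2s-1)\,e_i&\text{if }s\ge1/2.\end{cases}$$

This map is continuous and invariant under adding constants, hence uniformly continuous. For $n\ge\max\{K,2/c\}$, we have $p_a(\mu)>0$ and $V_i(\mu)\ge c/2$. This gives (a) and bounds the size by $\max\{\ell,2\}=\ell$. For fixed $\mu$, eventually $s=1$ and $i$ is the first easiest answer, which gives (b). □

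### 5.2 Sampling and Stopping Rules

The strategy selects a candidate and then verifies it, in the spirit of [Karnin, 2016]. Choose $\zeta_n>0$ such that $\|\mu-\mu'\|_2\le\zeta_n$ implies $\|p^n(\mu)-p^n(\mu')\|_1\le1/n$. Set

$$\Lambda=\log(2/\delta),\qquad m=\lceil\sqrt\Lambda\,\rceil,\qquad\beta=\sqrt K+\sqrt{2\Lambda}.$$

Let $n=n(\delta)\ge n_0$ tend to infinity slowly enough that $m\zeta_n^2\to\infty$ as $\delta\to0$. Each step below uses fresh samples.

**Algorithm 1** SelectAndVerify

1. Play each arm $m$ times. Let $\tilde\mu$ be the Euclidean projection of the empirical means onto $\mathcal M_R$.
2. Draw a candidate $I$ from $p^n(\tilde\mu)$. Let $\omega$ attain $V_I(\tilde\mu)$, and put $t=(1+m^{-1/4})^2\beta^2/V_I(\tilde\mu)^2$.
3. Play each arm $a$ exactly $N_a=\lfloor t\omega_a\rfloor+1$ times, obtaining means $\bar\mu$. If $\inf_{\lambda\in\mathcal M^I}\|\bar\mu-\lambda\|_N>\beta$, return $I$.
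4. Otherwise, play each arm $\lceil2\eta^{-2}\log(4K/\delta)\rceil$ times, obtaining means $\check\mu$. Return $I$ if $g_I(\check\mu)\le\varepsilon-2\eta$, and a maximizer of $\check\mu$ if not.

### 5.3 Proof of Theorem 1(ii)

**Correctness.** A wrong answer in step 3 requires $\mu\in\mathcal M^I$, and hence $\|\bar\mu-\mu\|_N>\beta$. Given steps 1 and 2, this is the norm of a standard Gaussian vector in $\mathbb R^K$. It exceeds $\beta$ with probability at most $e^{-\Lambda}=\delta/2$.

In step 4, we have $\|\check\mu-\mu\|_\infty<\eta$ except with probability at most $\delta/2$. On that event, the returned arm has gap less than $\varepsilon$.

**Agreement.** Projection is a contraction, so $\mathbb E\|\tilde\mu-\mu\|_2^2\le K/m$. The law of $I$ is therefore within $1/n+2K/(m\zeta_n^2)=o(1)$ of $p^n(\mu)$ in $\|\cdot\|_1$, uniformly in $\mu$.

If $p^n_I(\mu)>0$, Lemma 10(a) shows that $I$ is returned unless the estimate in step 4 errs by $\eta$ or more. Thus $P(\mu)=p^n(\mu)+o(1)$ uniformly. The distribution $p^n(\mu)$ charges at most $\ell$ arms, all $\varepsilon$-best. Cauchy–Schwarz gives $\alpha_\delta(\mu)\ge1/\ell-o(1)$ uniformly, and part (i) gives the matching upper bound on the infimum.

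**Sample complexity.** By Lemma 10(a) and (7), we always have $V_I(\tilde\mu)\ge2\eta/\sqrt K$. Hence $\tau_\delta/\Lambda$ is bounded by a deterministic constant, and it suffices to prove convergence in probability.

Fix $\mu$. Since $N\ge t\omega$ coordinatewise, the statistic in step 3 is at least

$$\sqrt t\,\big(V_I(\tilde\mu)-\|\tilde\mu-\mu\|_\infty\big)-\|\bar\mu-\mu\|_N=\beta+\beta m^{-1/4}-O_{\mathbb P}(\beta m^{-1/2}+1).$$

Since $\beta$ is of order $m$, the strategy stops in step 3 with probability tending to one. It has then used $t+O(m)$ samples. By Lemma 10(b), $I$ is an easiest answer with probability tending to one, so $V_I(\tilde\mu)\to\max_iV_i(\mu)$ in probability. Therefore $\tau_\delta/\log(1/\delta)\to T^*_{R,\varepsilon}(\mu)$. □

## 6 Examples

Take unit weights and put $B=R/\varepsilon^2$. Theorem 5 gives the following orders of magnitude, each capped at $K$. The constants may depend on $D$, or on the degree and spectral gap of the expander.

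| Graph | Order of $r_k$ for $k\ge2$ | Order of $\ell$ |
|---|---|---|
| Path | $K/k$ | $1+\sqrt{BK}$ |
| Grid $[2^J]^2$ | $\log(2K/k)$ | $1+B\log(2+K/B)$ |
| Grid $[2^J]^D$ with $D\ge3$ | $1$ | $1+B$ |
| Bounded-degree expander | $1$ | $1+B$ |
| Complete graph | $1/K$ | $1+B/K$ |

For grids, the lower bound on $r_k$ was proved in Section 4.5. The upper bound follows from Lemma 9, since among $k$ arms two have numbers differing by at most $K/(k-1)$. For expanders, the upper bound follows from (1) and (2).

The gain over a symmetric strategy can be unbounded. On the complete graph, $\mathcal E(\mu)=K\min_c\sum_a(\mu_a-c)^2$. Three best arms and two arms with gap at least $\varepsilon$ force $\mathcal E(\mu)\ge\frac65K\varepsilon^2$. For $R=K\varepsilon^2$, any path through the arms therefore has at most two peaks, and Lemma 8 gives $\ell\le4$. Algorithm 1 has agreement at least $1/4-o(1)$ on all problems, whereas a symmetric strategy has agreement $1/K$ at $\mu=0$.

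At the other extreme, the experiment of [Kocák and Garivier, 2021] uses a path with $11$ arms and $\varepsilon=0.05$. With unit weights, its mean vector has smoothness $0.1$, which exceeds $\varepsilon^2\mathrm{MaxCut}(G)=0.025$. By Theorem 4, $\ell=11$ for every $R$ that admits this mean vector.

## 7 Conclusion and Open Problems

A spectral constraint can make the choice of an $\varepsilon$-best arm reproducible at no asymptotic cost in samples. The maximum cut determines when the improvement begins, and the resistance index determines its size up to a logarithm.

Two questions remain. First, we have not removed the factor $\log(eK/d)$ on general graphs. The remark in Section 4.2 shows that doing so requires more than the Euclidean geometry of the constraint. Second, Theorem 1(ii) is asymptotic. It does not say how many samples are needed at a given risk, or when the answer must belong to a list of $\ell$ arms with probability $1-\delta$ rather than $1-o(1)$.
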